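# Wide paths imply efficient algorithms in the Gaussian binary perceptron, up to a constant factor in the density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected regions of a rugged landscape are widely believed to mark where optimization is easy. We prove a form of this belief for one binary neuron with Gaussian patterns, and for every loss that is a Lipschitz function of the margins distribution. Suppose that, at constraint density $\alpha$, a path of spin flips joins two orthogonal configurations while keeping the loss below some level. Then, at density $c\alpha$, a polynomial-time algorithm reaches this level up to an arbitrarily small error. The constant $c$ is universal, and nothing is assumed about the length or the geometry of the path. A single criterion on the margins distribution locates, up to constant factors, the thresholds for wide paths and for stable algorithms. For hard constraints we obtain exact solutions, once the constraints are relaxed by an arbitrarily small amount. In the symmetric binary perceptron, the linearly vanishing margins density predicted by the connected ensemble is the slowest power law that a wide path can sustain. Finally, we give a network of two neurons in which wide clusters outlast stable algorithms by an unbounded factor.

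## 1 Introduction

The equilibrium description of a random landscape says little about which of its minima can be found. A natural remedy is to study only the minima that belong to large connected regions. This rests on the assumption that the existence of such a region has algorithmic consequences.

The binary perceptron is the standard test of this assumption. Its typical solutions are isolated at every positive density [3–7], yet algorithms do solve it when the density is low. This success has been attributed to rare, well-connected regions [8]. Barbier [1] introduced a statistical ensemble for them, built from chains of nearby solutions. He argued that a delocalized chain is recognized by its margins distribution, and that this distribution tells an algorithm what to target. His computation is heuristic and assumes chains without memory. It leaves open how much further other chains can go (see also [2]).

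On the rigorous side, Abbe, Li and Sly [9] constructed a wide cluster at small density, for $\pm1$ patterns, together with an algorithm that finds it. They asked for the threshold of wide clusters, and whether it coincides with that of efficient algorithms. Later works showed that stable and online algorithms cannot reliably find isolated solutions [10, 11]. Overlap gaps obstruct stable algorithms [12], and the optimal performance of online and of Lipschitz algorithms is now given by stochastic control problems [13, 14]. None of these results derives an algorithm from the existence of a wide cluster. The sharp obstructions of [14, 15] exclude large branching trees of solutions, and a path need not contain any such tree.

In this paper we prove the missing implication, at the price of a universal constant factor in the density. Unlike in [14], our constants are not sharp. In return, the result applies to every path and holds uniformly over losses, whereas the ratio between the satisfiability threshold and the threshold for stable algorithms is unbounded.

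The paper is organized as follows. In Sec. 2 we define the model and state the results. In Sec. 3 we show that a wide path constrains the margins distribution of one of its points. In Sec. 4 we turn this constraint into an algorithm. In Sec. 5 we apply the results to the symmetric perceptron and to two neurons. The remaining computations are in the appendices.

## 2 Definitions and main results

### 2.1 The model

Let $G$ be an $M\times N$ matrix of i.i.d. standard Gaussians, with $M=\lfloor\alpha N\rfloor$. Its rows are the patterns, and we denote its columns by $g_i$. All parameters are fixed as $N\to\infty$, and "w.h.p." means with probability tending to one. The margins of $y\in\mathbb R^N$ and their distribution are
$$w(y)=\frac{Gy}{\sqrt N},\qquad P_y=\operatorname{emp}(w(y)),\qquad\text{where}\quad \operatorname{emp}(a)=\frac1M\sum_{\mu=1}^M\delta_{a_\mu}.$$

We write $|\cdot|$ for the Euclidean norm, and $\|a\|_p=(M^{-1}\sum_\mu|a_\mu|^p)^{1/p}$ for $a\in\mathbb R^M$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. We write $\gamma_s=\mathcal N(0,s)$, and $W$ for the quadratic Wasserstein distance. We use three standard facts:

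- $W(\operatorname{emp}a,\operatorname{emp}b)\le\|a-b\|_2$.
- Convolution with $\gamma_s$ does not increase $W$.
- W.h.p. $\|G\|_{\rm op}\le\sqrt M+2\sqrt N$, so that
$$\|w(y)\|_2\le C(\alpha)\,|y|/\sqrt N\quad\text{for all }y.\tag{1}$$

For $x,x'\in\Sigma^N=\{-1,1\}^N$, let $d(x,x')$ be the fraction of spins on which they differ. A *$\tau$-path* is a finite sequence in $\Sigma^N$ with consecutive distances at most $\tau$. A *path* changes at most one spin at a time. The *width* of a set is the largest distance between two of its points.

For a nonempty closed set $K\subset\mathbb R$, a *$K$-solution* is an $x\in\Sigma^N$ with all margins in $K$. A *cluster* is a connected component of the set of solutions under single flips. We write $K^\eta$ for the closed $\eta$-neighborhood of $K$. The symmetric binary perceptron (SBP) is the case $K=[-\kappa,\kappa]$.

An algorithm maps $G$ and an independent seed to $\Sigma^N$. It is *stable* if for every $\tau>0$ there is $\tau'>0$ with the following property: resampling any prescribed set of at most $\tau'N$ columns, with the seed unchanged, w.h.p. moves the output by distance at most $\tau$. Running times count operations on real numbers. An algorithm may depend on the fixed parameters of the problem.

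### 2.2 Reachable margins distributions

**Definition.** A law $P$ on $\mathbb R$ is *reachable at density $\beta$*, written $P\in\mathcal R(\beta)$, if there are laws $P_0=\delta_0,P_1,P_2,\dots$ with $W(P_j,P)\to0$ and
$$W\big(P_j,\;P_{j-1}*\gamma_{2^{-j}}\big)\le 2^{-j}\sqrt{j/\beta}\qquad\text{for all }j\ge1.\tag{2}$$

The sets $\mathcal R(\beta)$ decrease with $\beta$. The form of (2) has a simple origin. Choosing $2^{-j}N$ spins provides an entropy of order $j2^{-j}N$, and these spins add a noise of variance $2^{-j}$ to each margin. Displacing the margins by $t$ against this noise costs about $2^jt^2M$. The two balance when $t\approx2^{-j}\sqrt{j/\alpha}$.

### 2.3 Main results

**Theorem 1 (wide paths are reachable).** *Let $\alpha,\eta>0$ and $0<\varepsilon\le1/2$. There is $\tau>0$ such that, w.h.p., every $\tau$-path of width at least $\varepsilon$ contains a point $x$ with $P_x$ within $W$-distance $\eta$ of $\mathcal R(\varepsilon^2\alpha/256)$.*

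**Theorem 2 (reachable distributions can be found).** *For each $0<\varepsilon<1$ there is a constant $C_\varepsilon$ with the following property. Let $\alpha,\eta>0$ and $P\in\mathcal R(C_\varepsilon\alpha)$. Then a randomized polynomial-time algorithm outputs, w.h.p., a path of width at least $1-\varepsilon$ along which $W(P_x,P)\le\eta$. The first point of this path is the output of a stable algorithm.*

**Theorem 3 (stable algorithms).** *Let $\alpha,\eta>0$. The output $x$ of any stable algorithm has, w.h.p., $P_x$ within $W$-distance $\eta$ of $\mathcal R(\alpha/2048)$.*

By a *loss* we mean a function $\mathcal L$ of the margins distribution that is Lipschitz for $W$. Examples are the average of a Lipschitz function of the margins, and their root mean square distance to a set $K$.

**Corollary 4.** *There is a universal $c>0$ such that the following holds for every loss $\mathcal L$ and level $E$. Suppose that at density $\alpha$, with probability not tending to zero, some path of width at least $1/2$ has $\mathcal L(P_x)\le E$ throughout. Then for every $\eta>0$ and every density $\alpha'\le c\alpha$, a polynomial-time algorithm w.h.p. finds a path of width at least $1/2$ with $\mathcal L(P_x)\le E+\eta$ throughout.*

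*Proof.* For some $N$, the assumed event intersects the event of Theorem 1. Hence there is a fixed $P\in\mathcal R(\alpha/1024)$ with $\mathcal L(P)\le E+\eta/2$. Apply Theorem 2 to $P$, with $c=1/(1024\,C_{1/2})$. ∎

For hard constraints, define
$$\alpha_*(K)=\sup\{\beta:\ \text{some }P\in\mathcal R(\beta)\text{ is supported on }K\},$$
with $\sup\emptyset=0$.

**Corollary 5.** *Let $K$ be nonempty and closed, and let $0<\varepsilon\le1/2$.*

1. *If $\alpha>256\,\alpha_*(K)/\varepsilon^2$, then for some $\eta>0$, w.h.p. every cluster of $K^\eta$-solutions has width less than $\varepsilon$.*
2. *If $\alpha>2048\,\alpha_*(K)$, then for some $\eta>0$, every stable algorithm finds a $K^\eta$-solution with probability $o(1)$.*
3. *If $\alpha<\alpha_*(K)/C_\varepsilon$, then for every $\eta>0$, a polynomial-time algorithm w.h.p. finds a $K^\eta$-solution. If $K$ is an interval, this solution w.h.p. lies in a cluster of $K^\eta$-solutions of width at least $1-\varepsilon$.*

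The proof is in App. B.

## 3 From a wide path to a reachable distribution

We attach to each point of a path a *witness*, which is a nearby vector with an improbable property at some scale. We then select witnesses whose combined improbability exceeds the entropy needed to describe them.

Selecting points by their distance from those already selected is familiar from overlap-gap arguments [16, 17]. The difficulty here is that the scale varies from point to point. We handle it in the spirit of the Vitali covering lemma.

The probabilistic input is the following lemma, proved in App. A.

**Lemma 6.** *Fix $C,t>0$, and let $Z$ be a standard Gaussian vector in $\mathbb R^M$. Uniformly in $\|a\|_2\le C$ and $0<\sigma\le1$,*
$$\mathbb P\Big(W\big(\operatorname{emp}(a+\sqrt\sigma Z),\ \operatorname{emp}(a)*\gamma_\sigma\big)>t\Big)\le\exp\Big(-\frac{M(t-o(1))^2}{2\sigma}\Big).$$

### 3.1 Witnesses

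We begin the proof of Theorem 1. Put $\beta=\varepsilon^2\alpha/256$. Let $j_0$ be the integer with $\varepsilon/16<2^{-j_0}\le\varepsilon/8$, so that $j_0\ge4$. Choose $J>j_0$ with $2^{-J/2}\le\min\{\eta,1/(3\sqrt\alpha)\}$, and put $\tau=2^{-J}$.

Let $y,y'\in\{-1,0,1\}^N$. We say that $y\to y'$ is a *link at level $j$* if $y'$ is obtained by setting $2\lfloor2^{-j}N/2\rfloor$ nonzero entries of $y$ to zero, and
$$W\big(P_y,\;P_{y'}*\gamma_{2^{-j}}\big)\le2^{-j}\sqrt{j/\beta}.\tag{3}$$
Given $x\in\Sigma^N$, set $y_J=x$. Follow arbitrarily chosen links $y_j\to y_{j-1}$ at levels $j=J,J-1,\dots,j_0+1$, for as long as a link exists.

Suppose that this descent reaches $y_{j_0}$. Apply Lemma 6 with $a=0$ and take a union bound over $3^N$ vectors. Since $9/8>\log3$, w.h.p.
$$W\big(P_y,\gamma_{|y|^2/N}\big)\le\frac{3}{2\sqrt\alpha}\qquad\text{for all }y\in\{-1,0,1\}^N.$$
We have $|y_{j_0}|^2/N=1-2^{-j_0}+2^{-J}+o(1)$, and therefore
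$$W\big(P_{y_{j_0}},\gamma_{1-2^{-j_0}}\big)\le\frac2{\sqrt\alpha}\le2^{-j_0}\sqrt{j_0/\beta}.$$
Define $P_j=\gamma_{1-2^{-j}}$ for $j<j_0$, $P_j=P_{y_j}$ for $j_0\le j\le J$, and $P_j=P_{j-1}*\gamma_{2^{-j}}$ for $j>J$. This sequence satisfies (2). Its limit $P_x*\gamma_{2^{-J}}$ is within $\eta$ of $P_x$, so $x$ has the required property.

Otherwise the descent stops at a level $j\in(j_0,J]$. We then call $\sigma(x)=2^{-j}$ the *scale* of $x$, and $y(x)=y_j$ its *witness*. The witness has at most $\sigma(x)N$ zeros, agrees with $x$ elsewhere, and has no link at level $j$. Note that $j\ge5$ and $\sigma(x)\le\varepsilon/16$.

It remains to show that w.h.p. there is no $\tau$-path of width at least $\varepsilon$ on which every point has a witness.

### 3.2 Selecting the witnesses

Suppose that such a path exists. By passing to a segment $x^0,\dots,x^T$, we may assume
$$\varepsilon\le d(x^0,x^T)\le2/3.\tag{4}$$
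Multiply all vectors and the columns of $G$ by the signs of $x^0$, so that $x^0=(1,\dots,1)$. The choice of $x^0$ will be counted in the union bound.

We successively refine a partition of $\{1,\dots,N\}$, starting from a single cell. For the current partition, let
$$q(x)=\frac1N\sum_{\text{cells }A}\min\big(\#\{i\in A:x_i=1\},\ \#\{i\in A:x_i=-1\}\big).$$
This is the distance from $x$ to the sign vectors that are constant on cells. It can only decrease under refinement.

A refinement has *size* at most $r$ if there is a set of at most $rN$ coordinates outside of which no two coordinates of a cell get separated. Such a refinement lowers each $q(x)$ by at most $r$.

A point $x$ of the path is *covered* if $q(x)<2\sigma(x)$. It is *ripe* if $2\sigma(x)\le q(x)\le6\sigma(x)$. We use two operations.

**Pinning a covered point $x$.** Split each cell according to the values of $x$. This has size at most $2\sigma(x)$ and makes $q(x)=0$.

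**Testing a ripe point $x$.** Write $\sigma=\sigma(x)=2^{-j}$ and $y=y(x)$. There are at least $(q(x)-\sigma)N\ge\sigma N$ disjoint pairs of coordinates that lie in a common cell and on which $y$ takes the values $+1$ and $-1$. Obtain $y'$ from $y$ by setting $\lfloor\sigma N/2\rfloor$ of these pairs to zero. Then:

- The vector $y-y'$ is orthogonal to $y'$ and to every vector that is constant on the current cells.
- Inequality (3) fails, because $y$ has no link at level $j$.

Split each cell according to the values of $x$, $y$ and $y'$. This has size at most $6\sigma+2\sigma=8\sigma$.

**The procedure.** We maintain an index $t$ with $q(x^t)=0$, initially $t=0$. If $t<T$, the point $x^{t+1}$ is covered, because $q(x^{t+1})\le\tau$. Let $\Delta$ be the largest scale of a covered point with index greater than $t$.

- (a) If some ripe point has scale at least $\Delta$, test a ripe point of largest scale.
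- (b) Otherwise, pin the last covered point of scale $\Delta$, and move $t$ to its index.

Stop when $t=T$, or when the scales of the tests sum to at least $\varepsilon/32$.

**Lemma 7.** *After a test of scale $\sigma$, we have $\Delta\le\sigma$. After a pin, either $t=T$ or $\Delta$ is at most half its previous value.*

*Proof.* Suppose that a test of scale $\sigma$ newly covers a point of scale $\sigma'\ge2\sigma$. Before the test, this point satisfied $2\sigma'\le q<2\sigma'+8\sigma\le6\sigma'$. It was therefore ripe, contradicting the maximality of $\sigma$. Previously covered points beyond $t$ have scale at most $\sigma$, by the condition in (a). This proves the first claim.

Suppose that a pin newly covers a point of scale $\sigma'\ge\Delta$. Before the pin, this point satisfied $2\sigma'\le q<2\sigma'+2\Delta\le4\sigma'$. It was therefore ripe, and we would have been in case (a). Previously covered points beyond the new index $t$ have scale less than $\Delta$, because we pinned the last one of scale $\Delta$. Scales are powers of two, so the second claim follows. ∎

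Thus the pins that follow a test of scale $\sigma$ have distinct scales, all at most $\sigma$. Their total size is at most $4\sigma$. The pins that precede the first test have total size at most $\varepsilon/4$. Each test has scale at least $2^{-J}$, so the number of operations and the number of cells are bounded independently of $N$.

The procedure cannot stop at $t=T$. If it did, the total size of the refinements would be less than $12\cdot\varepsilon/32+\varepsilon/4=5\varepsilon/8$. One cell would then contain all but $5\varepsilon N/8$ coordinates, and $x^T$ would be constant on it. This gives $d(x^0,x^T)<\varepsilon$ or $d(x^0,x^T)>2/3$, contrary to (4).

Hence the scales of the tests sum to at least $\varepsilon/32$. Writing $2^{-j}$ for the scale of each test, we obtain
$$S:=\sum_{\text{tests}}j\,2^{-j}\ge\frac{5\varepsilon}{32}.\tag{5}$$

### 3.3 The first moment

A *record* of the procedure consists of $x^0$, the type and scale of each operation, the pinned points, and the tested triples $(x,y,y')$. There are finitely many possible lists of types and scales. We fix one and count the records compatible with it.

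There are at most $(e/r)^{rN}$ sets of at most $rN$ coordinates, and $\log(e2^j)\le j$ for $j\ge5$. At any time, only $O(1)$ sign vectors are constant on cells. Up to $O(1)$ factors, this gives the following counts.

- A test of scale $2^{-j}$ has at most $\exp(8j2^{-j}N)$ choices.
- A pin of scale $2^{-j}$ has at most $\exp(2j2^{-j}N)$ choices.
- A run of pins with distinct scales at most $2^{-j}$ has at most $\exp(5j2^{-j}N)$ choices, since $2\sum_{i\ge j}i2^{-i}=4(j+1)2^{-j}$.

The point $x^0$ and the initial run of pins contribute at most $\exp\big((\log2+25/32)N\big)$. By (5), the number of records is at most
$$\exp\big(N(1.5+13S)+O(1)\big)\le\exp\big(17NS/\varepsilon+O(1)\big).$$

Now fix a record, so that its vectors are deterministic. At any test, the vectors of all earlier tests are constant on the current cells. Hence $y-y'$ is orthogonal to them and to $y'$, and $w(y-y')$ is independent of all their margins. Its entries are i.i.d. centered Gaussians with variance $2^{-j}-O(1/N)$.

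By Lemma 6, conditionally on the earlier tests, the probability that (3) fails while $\|w(y')\|_2\le C(\alpha)$ is at most
$$\exp\Big(-\frac{\alpha}{2\beta}\,j2^{-j}N+o(N)\Big).$$
The product over all tests is $\exp(-128NS/\varepsilon^2+o(N))$. This beats the number of records by a factor exponential in $N$. Together with (1), the union bound proves Theorem 1. ∎

### 3.4 Stable algorithms

We prove Theorem 3 by viewing a landscape that changes over time as a fixed landscape with twice as many spins.

Let $G'$ be an independent copy of $G$, and let $G^I$ be $G$ with the columns in $I$ taken from $G'$. The $M\times2N$ matrix
$$H=\frac1{\sqrt2}\,\big[\,G+G',\ G-G'\,\big]$$
has i.i.d. standard Gaussian entries. For $x\in\Sigma^N$, let $x^I$ be $x$ with the spins in $I$ reversed. Then
$$\frac{H\,(x,x^I)}{\sqrt{2N}}=\frac{G^Ix}{\sqrt N}.\tag{6}$$

Take $\tau$ from Theorem 1, with density $\alpha/2$, accuracy $\eta$ and $\varepsilon=1/2$. Split the columns into $n$ nearly equal blocks, and let $I_k$ be the union of the first $k$ blocks. Let $x_k$ be the output of the algorithm on $G^{I_k}$, always with the same seed.

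If $n$ is a large enough constant, stability shows that the points $(x_k,x_k^{I_k})$ w.h.p. form a $\tau$-path in $\Sigma^{2N}$. Its ends $(x_0,x_0)$ and $(x_n,-x_n)$ are at distance exactly $1/2$.

Let $A$ be the set of inputs, seed included, on which the conclusion of Theorem 3 fails. By (6) and Theorem 1, the probability that all $n+1$ inputs lie in $A$ tends to zero.

On the other hand, this probability is at least $\mathbb P(A)^{n+1}$; a similar positive correlation is used in [18]. To see this, draw the first input conditioned on $A$, and resample each block in turn conditioned on $A$. Every input of this chain has law $\mathbb P(\cdot\mid A)$. By the chain rule, each of the $n+1$ draws contributes at most $\log(1/\mathbb P(A))$ to the relative entropy with respect to the unconditioned chain. The conditioned chain never leaves $A$, which gives the bound. Therefore $\mathbb P(A)\to0$. ∎

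## 4 From a reachable distribution to an algorithm

We now prove Theorem 2. Each correction allowed by (2) is applied one stage late, when it is a known function of the current margins. The idea of steering margins under an $L^2$ budget also underlies [13, 14].

### 4.1 A scalar recursion

Put $\beta=C_\varepsilon\alpha$, and let $(P_j)$ satisfy (2) with limit $P$. Fix $j_1$ with $\sum_{j>j_1}2^{-j/2}\le\varepsilon/4$, and take $J$ large. Consider the recursion
$$U_{j_1}\sim\gamma_{1-2^{-j_1}+2^{-J}},\qquad U_j=U_{j-1}+f_j(U_{j-1})+2^{-j/2}Z_j\quad(j_1<j\le J),$$
with independent standard Gaussians $Z_j$.

The law of $U_{j-1}$ has a density, so a monotone map transports it optimally onto $P_{j-1}$. We take $f_j$ to be a bounded piecewise linear Lipschitz function that approximates the displacement of this map in $L^2$, as accurately as needed.

By (2), we have $W(P_{j_1},\gamma_{1-2^{-j_1}})\le\sum_i2^{-i}\sqrt{i/\beta}\le\sqrt{2/\beta}$. This bounds the first displacement up to an error $2^{-J/2}$, and (2) bounds the later ones. For large $J$ and accurate approximations, we obtain
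$$\|f_j(U_{j-1})\|_2\le2^{j_1+2}\,2^{-j}\sqrt{j/\beta},\qquad W(\operatorname{law}U_J,P)\le\eta/2.\tag{7}$$

### 4.2 Realizing the recursion with spins

Divide the coordinates into:

- reservoirs $R_j$ of size $\lfloor2^{-j/2}N\rfloor$, for $j_1<j\le J$;
- a set $R'$ of size $\lfloor\varepsilon N/4\rfloor$, whose spins are fixed to $+1$ and are used only in App. B;
- the remaining set $B$, whose spins are prescribed arbitrarily. Its size is at least $(1-\varepsilon/2)N$.

Let $p_j\le1/2$ solve $4p_j(1-p_j)=2^{-j/2}$, and put $k_j=\lfloor p_j|R_j|\rfloor$. On $R_j$, the output will equal $-1$ on a set $E_j$ of size $k_j$, and $+1$ elsewhere. It therefore has an orthogonal decomposition
$$x=m+\sum_jv_j,\qquad v_j=-2\Big(\mathbf 1_{E_j}-\frac{k_j}{|R_j|}\mathbf 1_{R_j}\Big),\qquad\frac{|v_j|^2}N\to2^{-j}.$$
The vector $m$ is constant on each reservoir and does not depend on the sets $E_j$.

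Let $c_i$ be the column $g_i$ minus the average of the columns in its reservoir. Then
$$w(v_j)=-\frac2{\sqrt N}\sum_{i\in E_j}c_i.$$

For a standard Gaussian $Z$, let $\psi(p)=\mathbb E[Z;\,Z>z]$, where $\mathbb P(Z>z)=p$. Gaussian tail estimates give $\psi(p)\ge c\,p\sqrt{\log(1/p)}$ for $p\le1/2$. Hence
$$\Lambda_j:=\frac{2^{1-j/2}\,\psi(p_j)}{\sqrt\alpha}\ge c'\,2^{-j}\sqrt{j/\alpha},$$
with $c'$ universal. We choose $C_\varepsilon=(2^{j_1+3}/c')^2$, so that (7) gives $\|f_j(U_{j-1})\|_2\le\Lambda_j/2$.

The algorithm starts from $u=w(m)$. At stage $j$ it computes $b=f_j(u)$ entrywise, and $\theta=\min\{1,\|b\|_2/\Lambda_j\}$. It gives each $i\in R_j$ the score
$$-\theta\,\big\langle c_i,\,b/|b|\big\rangle+\sqrt{1-\theta^2}\,\zeta_i,$$
where the $\zeta_i$ are independent standard Gaussians forming the seed. If $b=0$, any unit vector replaces $b/|b|$. The set $E_j$ consists of the $k_j$ highest scores, and $u$ is replaced by $u+w(v_j)$.

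Before stage $j$, the vector $u$ depends on the columns of $R_j$ only through their sum. It is thus independent of $(c_i)_{i\in R_j}$. Given $u$, the components of the $c_i$ along $b$ are independent of their components orthogonal to $b$, and only the former enter the scores.

By the law of large numbers,
$$-\sum_{i\in E_j}\langle c_i,b/|b|\rangle=\theta\,\psi(p_j)\,|R_j|+o(N)$$
in probability. So the part of $w(v_j)$ along $b$ has $\|\cdot\|_2$-norm $\theta\Lambda_j+o(1)$. The orthogonal part is an isotropic Gaussian vector on $b^\perp$, with variance $|v_j|^2/N$. When $\|b\|_2\le\Lambda_j$, we conclude that
$$w(v_j)=b+2^{-j/2}Z+o(1)\quad\text{in }\|\cdot\|_2,$$
where $Z$ is a standard Gaussian vector independent of $u$.

By induction and Lemma 6, $\operatorname{emp}(u)$ after stage $j$ converges to the law of $U_j$, in $W$ and in probability. In particular, $\theta\le3/4$ w.h.p. at every stage. By (7), the output satisfies $W(P_x,P)\le2\eta/3$ w.h.p.

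### 4.3 Stability and the path

Compare two runs with the same seed. Suppose that their spins on $B$ differ in at most $\tau'N$ places, or that their matrices differ by resampling at most $\tau'N$ prescribed columns. By (1), their initial margins differ by $O(\sqrt{\tau'})$ in $\|\cdot\|_2$. Here and below, implicit constants depend on the fixed parameters but not on $\tau'$.

Suppose that the margins differ by at most $t\in[\sqrt{\tau'},1]$ before stage $j$. The function $f_j$ is Lipschitz, $\theta\le3/4$, and $\|G\|_{\rm op}=O(\sqrt N)$. So on the common columns, and up to a common shift that does not affect rankings, the two score vectors differ by $O(t\sqrt N)$ in Euclidean norm.

All but $O(tN)$ scores therefore move by at most $\sqrt t$. Both score vectors have an asymptotically standard Gaussian empirical distribution, so only $O(\sqrt t\,N)$ scores lie that close to the selection threshold. Hence the two sets $E_j$ differ in $O(\sqrt t\,N)$ places. By (1), the margins differ by $O(t^{1/4})$ after stage $j$.

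The number of stages is fixed. It follows that w.h.p. the two outputs are within any prescribed distance $\tau$, once $\tau'$ is small enough. This proves stability.

Finally, turn the spins of $B$ from all $+1$ to all $-1$ in a bounded number of steps, each of size at most $\tau'N$. Run the algorithm at every step, and join consecutive outputs by shortest paths. The result has width at least $1-\varepsilon/2$ and length $O(N)$. Each of its points is within distance $\tau$ of an output. By (1), $W(P_x,P)\le\eta$ along it if $\tau$ is small. ∎

## 5 The symmetric perceptron and a second neuron

### 5.1 Margins of connected solutions

The following estimates are proved in App. C.

**Proposition 8.**

1. *For $\kappa\le1/20$, the threshold $\alpha_*([-\kappa,\kappa])$ lies between two universal constant multiples of $\kappa^2\log(1/\kappa)$. Moreover, there is a universal $C$ such that, if $\beta\ge C\kappa^2\log(1/\kappa)$, every law within $W$-distance $\kappa/4$ of $\mathcal R(\beta)$ gives $[-\kappa,\kappa]$ mass less than $1/2$.*
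2. *Let $\kappa>0$ and $p\ge0$. Let $P$ have density $(\kappa^2-w^2)^p\,h(w)$ on $[-\kappa,\kappa]$, with $h$ smooth and positive on this closed interval. Then $P$ is reachable at some positive density if and only if $p\ge1$.*

Part 1 is included as an illustration. Its order agrees with the overlap-gap bound of [12], and a study of the SBP asymptotics is announced in [14].

Part 2 can be combined with Theorems 1 and 2 and the closedness of $\mathcal R(\beta)$ (App. B). It shows that paths of macroscopic width, with margins distribution arbitrarily close to $P$ throughout, exist at some positive density exactly when $p\ge1$.

Typical solutions have $p=0$. The edge distribution of [1], which is the one targeted by its Monte Carlo algorithm, vanishes linearly. It thus has the borderline exponent, for every $\kappa$.

### 5.2 The principle fails for two neurons

Consider two neurons $x_1,x_2\in\Sigma^N$ with independent pattern matrices. Constraint $\mu$ is satisfied if at least one of its two margins lies in $[-\kappa,\kappa]$. Let
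$$\alpha_{\rm SAT}(\kappa)=\frac{\log2}{-\log\gamma_1([-\kappa,\kappa])}.$$
The SBP has solutions w.h.p. for $\alpha<\alpha_{\rm SAT}(\kappa)$ [4–6], and this threshold is of order $1/\log(1/\kappa)$ for small $\kappa$.

**Proposition 9.** *Let $\kappa\le1/20$. If $\alpha<\alpha_{\rm SAT}(\kappa)$, the two-neuron problem w.h.p. has a cluster containing two antipodal points of $\Sigma^{2N}$. If $\alpha\ge2048\,C\kappa^2\log(1/\kappa)$, every stable algorithm solves it with probability $o(1)$.*

*Proof.* Let $x_1^*$ and $x_2^*$ solve the two SBP instances separately. The set
$$\big(\{\pm x_1^*\}\times\Sigma^N\big)\cup\big(\Sigma^N\times\{\pm x_2^*\}\big)$$
consists of solutions, is connected, and contains antipodal points.

For the second claim, apply Theorem 3 to each neuron, treating the other matrix as part of the seed. By Proposition 8, w.h.p. each neuron satisfies fewer than half of the constraints. ∎

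Here one neuron holds the constraints while the other moves, as in the dropout argument for mode connectivity [19]. The ratio of the two densities in Proposition 9 diverges as $\kappa\to0$.

## 6 Conclusion

For one binary neuron with Gaussian patterns, a wide low-loss path guarantees that an efficient algorithm reaches the same loss, up to any fixed error, at a constant fraction of the density. This supports the premise of the connected ensemble [1]. It also limits what more elaborate ensembles can discover. No memory kernel or branching structure yields wide chains beyond a constant multiple of the density reached by a stable polynomial-time algorithm.

Our comparison loses a constant factor, and we do not prove that the thresholds coincide exactly. We also do not prove that a Monte Carlo dynamics finds the paths we construct. Finally, Proposition 9 shows that in networks with hidden units, connectivity alone does not imply that stable algorithms succeed.

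## Appendix A. Proof of Lemma 6

The distance in the lemma is a $\sqrt{\sigma/M}$-Lipschitz function of $Z$. By Gaussian concentration, it suffices to show that its mean tends to zero uniformly.

Round the entries of $a$ to a grid of mesh $\delta$. This changes the distance by at most $2\delta$. At most $C^2M^{1/3}$ entries of $a$ exceed $M^{1/3}$ in absolute value, so the rounded entries take $O(M^{1/3})$ distinct values.

Group the rows by these values. Let $e(n)$ be the expected squared $W$-distance between $\gamma_1$ and the empirical law of $n$ standard Gaussians. Then $e(n)\le4$ and $e(n)\to0$. Coupling within each group bounds the expected squared distance by $\sum(n/M)\,e(n)$, where the sum runs over the groups and $n$ is the group size.

There are $o(M)$ groups, so this sum is $o(1)$. Let $\delta\to0$. ∎

## Appendix B. Hard constraints

### B.1 Closedness, and parts 1 and 2 of Corollary 5

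Let $(P_j)$ satisfy (2), with limit $P$. The triangle inequality and Jensen's inequality give, for $j\ge0$,
$$W\big(P,\;P_j*\gamma_{2^{-j}}\big)\le\sum_{i>j}2^{-i}\sqrt{i/\beta}\le2^{-j}\sqrt{(j+2)/\beta}.\tag{8}$$
In particular, the second moments of $P$ and of all the $P_j$ are bounded in terms of $\beta$.

Given a sequence in $\mathcal R(\beta)$, pass to a subsequence along which $P$ and each $P_j$ converge weakly. The distance $W$ is lower semicontinuous under weak convergence, so (2) and (8) hold in the limit. Hence $\mathcal R(\beta)$ is weakly compact, and in particular closed for $W$.

If $\beta>\alpha_*(K)$, compactness gives $\eta>0$ such that $\|\operatorname{dist}(X,K)\|_2>2\eta$ whenever the law of $X$ is in $\mathcal R(\beta)$. The margins distribution of any $K^\eta$-solution is then farther than $\eta$ from $\mathcal R(\beta)$. Theorems 1 and 3 give parts 1 and 2. ∎

### B.2 Removing the last violations: part 3

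We adapt the multiscale correction and the interpolation of [9], which build on [20].

Take $P\in\mathcal R(C_\varepsilon\alpha)$ supported on $K$. Let $\eta'$ be small in terms of $\alpha,\varepsilon,\eta$. Section 4 gives a path along which $\|\operatorname{dist}(w(x),K)\|_2\le\eta'$ w.h.p. This path depends on the columns in $R'$ only through their sum.

We may assume that $K$ is a finite union of intervals, so that nearest points are computable. Indeed, replace $K$ by the union of the grid intervals of length $\eta/2$ that meet a sufficiently large bounded part of $K$, and halve $\eta$. An interval remains an interval.

For rounds $l=1,2,\dots$, put
$$e_l=2^{1-l}\eta',\qquad\rho_l=2^{-l/8}\eta/20,\qquad K_1=K,\qquad K_{l+1}=K_l^{\rho_l}.$$
At the start of round $l$ we will have a path along which
$$\|\operatorname{dist}(w(x),K_l)\|_2\le e_l.\tag{9}$$
We stop when $e_l\sqrt M\le\eta/3$. Since $\sum_l\rho_l<2\eta/3$, every point is then a $K^\eta$-solution. There are $O(\log N)$ rounds. In all of them $e_l\ge cN^{-1/2}$ and $\rho_l\ge cN^{-1/16}$, for some $c>0$ independent of $N$.

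**Correcting one point.** Round $l$ uses two new reservoirs inside $R'$, each of size $\lfloor|R'|/(4l^2)\rfloor$. One serves the points at even positions of the path, and the other those at odd positions. As before, $c_i$ denotes a column centered within its reservoir. These centered columns are independent of the current path and its margins.

Put $k=\lceil\sqrt\alpha\,e_lN/2\rceil$. For a point $x$, let $b$ be the displacement that takes each margin to a nearest point of $K_l$, and let $s=|b|\sqrt N/(2k)\le1$. The *list* of $x$ consists of the first $k$ indices of its reservoir with
$$-\langle c_i,b/|b|\rangle\in[s,\,s+1/20].$$
A fixed positive fraction of the reservoir qualifies, except with probability $e^{-cN/\log^2N}$. So the list exists if $\eta'$ is small.

Flipping the first $n\le k$ spins of the list changes the margins by
$$\frac nk\,b+a+z,\qquad\|a\|_2\le\frac{e_l}{16},\qquad\|z\|_6\le C\sqrt{e_l},\tag{10}$$
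where $C$ depends only on $\alpha$. The term $a$ is parallel to $b$ and comes from the width $1/20$ of the window.

The term $z$ is the sum of two Gaussian vectors. One comes from the components of the $c_i$ orthogonal to $b$, and the other from the reservoir average. Each has covariance at most $(4k/N)\,\mathrm{Id}$. By Gaussian concentration, the bound on $\|z\|_6$ fails with probability at most $e^{-cN^{1/3}}$.

We have $(|z|-\rho)_+\le|z|^3/\rho^2$ for every real $z$. Hence, for $\eta'$ small and all $l$,
$$\|z\|_6\le2C\sqrt{e_l}\quad\Longrightarrow\quad\big\|(|z|-\rho_l/2)_+\big\|_2\le\frac{32\,C^3e_l^{3/2}}{\rho_l^2}\le\frac{e_l}4.\tag{11}$$
With $n=k$, equations (10) and (11) give (9) at round $l+1$. Applied to the first point alone, this is a polynomial-time algorithm for any $K$.

**Joining the corrections.** Now let $K$ be an interval, and let $x,x'$ be consecutive points with displacements $b,b'$. Start from $x$ with its whole list flipped. Alternately flip the next spin in the list of $x'$ and restore the last flipped spin in the list of $x$. When only the list of $x'$ is flipped, make the move from $x$ to $x'$.

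By (10), at each intermediate point the margins have the form
$$\lambda\,(w(x)+b)+(1-\lambda)\,(w(x')+b')+a+z+r,\qquad0\le\lambda\le1.$$
Here $\|a\|_2\le e_l/8+e_l/k\le e_l/4$ and $\|z\|_6\le2C\sqrt{e_l}$. The term $r$ is at most the effect of the single flip between $x$ and $x'$. W.h.p. all entries of $G$ are at most $N^{1/6}$ in absolute value, so $\max_\mu|r_\mu|\le2N^{-1/3}\le\rho_l/2$.

The first two terms sum to a vector with entries in the interval $K_l$. So (11) gives (9) at round $l+1$ along the whole new path.

Each round multiplies the length of the path by $O(N)$. There are thus $N^{O(\log N)}$ points and prefixes in total, and the union bound applies. The spins on $B$ are never altered, so the final path has width at least $1-\varepsilon$. ∎

## Appendix C. Proof of Proposition 8

### C.1 Necessary conditions

Let $X\sim P\in\mathcal R(\beta)$ and $\delta=2^{-j}$. By (8), there is a coupling
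$$X=V+e,\qquad V=Y+\sqrt\delta\,Z,\qquad\|e\|_2\le\delta\sqrt{(j+2)/\beta},$$
where $Z$ is a standard Gaussian independent of $Y$.

For part 1, choose $j$ with $20\kappa\le\sqrt\delta<30\kappa$. Then $\mathbb P(|V|\le2\kappa)\le0.08$. If $\beta\ge C\kappa^2\log(1/\kappa)$ with $C$ large, then $\|e\|_2\le\kappa/4$. A law within $\kappa/4$ of $P$ can be coupled to $V$ with $L^2$ error at most $\kappa/2$. By Chebyshev's inequality, it gives $[-\kappa,\kappa]$ mass at most $0.08+1/4<1/2$. This also gives the upper bound on $\alpha_*$.

For part 2, put $a=\delta(j+2)/\beta$. Then $\mathbb P(|e|>\sqrt\delta)\le a$, and since $X\le\kappa$, we have $\mathbb P(V>\kappa+\sqrt\delta)\le a$. Shift $Z$ by $3$ and apply Hölder's inequality. For each $\theta\in(0,1)$, this gives $\mathbb P(V>\kappa-2\sqrt\delta)\le C_\theta a^{1-\theta}$. Therefore
$$\mathbb P(X>\kappa-\sqrt\delta)\le a+C_\theta a^{1-\theta}.$$
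The left side is of order $\delta^{(p+1)/2}$. Letting $j\to\infty$ and then $\theta\to0$ gives $p\ge1$.

### C.2 Sufficient conditions

Let $T_tP$ be the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,Z$. This is the kernel of the no-memory chain of [1], with overlap $e^{-t}$. We claim that
$$W(P,T_tP)\le t\sqrt{\log(e/t)/\beta}\ \text{ for all }t\in(0,1]\quad\Longrightarrow\quad P\in\mathcal R(\beta/11).\tag{12}$$

Take $P_j$ to be the law of $\sqrt{1-2^{-j}}\,X$. For $j\ge2$, the law $P_{j-1}*\gamma_{2^{-j}}$ is the same rescaling of $T_tP$, for some $t\le2^{-j}$. This gives (2) for $j\ge2$. For $j=1$, the map $T_1$ contracts $W$ by $e^{-1}$ and fixes $\gamma_1$. Hence $W(P,\gamma_1)\le W(P,T_1P)/(1-e^{-1})\le1.6/\sqrt\beta$, which completes (12).

Let $I(Q)=\int\big((\log dQ/d\gamma_1)'\big)^2\,dQ$ be the relative Fisher information. It is convex in $Q$ and does not increase under $T_t$. By [21],
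$$W(P,T_tP)\le\int_0^t\sqrt{I(T_sP)}\,ds.\tag{13}$$

For part 1, take the density $\kappa^{-1}\cos^2(\pi w/2\kappa)$ on $[-\kappa,\kappa]$, which has $I\le C/\kappa^2$. By (13) and the obvious coupling,
$$W(P,T_tP)^2\le C\min\{t^2/\kappa^2,\ t\}\le\frac{C\,t^2\log(e/t)}{\kappa^2\log(1/\kappa)}.$$
Then (12) gives the lower bound on $\alpha_*$.

For part 2, let $p\ge1$ and $0<s\le1$. Split $P$ into two pieces, the first obtained by multiplying its density by $\min\{1,(\kappa-|w|)^2/s\}$. The first piece contributes $O(\log(e/s))$ to the Fisher information. The second has mass $O(s)$, and $I(T_s\delta_w)=O(1/s)$ for $|w|\le\kappa$.

By convexity, $I(T_sP)=O(\log(e/s))$. Equations (13) and (12) then show that $P$ is reachable at some positive density. ∎
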